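\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\textbf{On the relaxation of powered extremes to their Maxwell expansions in Kac's gas}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} The expansions known for powered maxima of Maxwell samples describe the fastest of $n$ molecules in a gas at equilibrium. We ask how many collisions are needed before they apply. The gas is Kac's model with isotropic Maxwell collisions, started from i.i.d.\ bounded isotropic velocities. If the initial law is strictly sub-Gaussian and its fourth moment is below the Maxwell value, the Maxwell limit sets in at $6\log\log n$ collisions per molecule, with an explicit profile. Each further order of the expansion then costs $3\log\log n$ collisions, and during the transition the suitably normalized squared maximum already has the fast Gumbel rate $1/(\log n)^2$. For a strictly sub-Gaussian law with the Maxwell fourth moment, the threshold is $(3+2\sqrt2)\log\log n-\frac32(1+\sqrt2)\log\log\log n$. If the fourth moment exceeds the Maxwell value, the number of collisions needed is of order $\log n$.
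\end{quote}

\section{Introduction}

Normal maxima approach the Gumbel law $\Lambda(x)=\exp(-e^{-x})$ at the slow rate $1/\log n$. Hall \cite{Hall} found that squaring improves this to $1/(\log n)^2$, and Zhou and Ling \cite{ZL} computed further terms. Maxwell maxima were treated by Liu and Liu \cite{LL}, and their powers by Huang et al.\ \cite{H}. Let $F$ be the Maxwell distribution function with unit scale, and let $\varphi$ be the standard normal density. Then
\begin{equation}\label{F}
\bar F(u):=1-F(u)=2u\varphi(u)+2\int_u^\infty\varphi(w)\,dw,\qquad u\ge0 .
\end{equation}
Define $b_n>1$ by $2b_n\varphi(b_n)=1/n$, so that $b_n^2=2\log n+\log\log n+O(1)$. In \cite{H} the distribution of the normalized $t$th power of the maximum is expanded in powers of $b_n^{-2}$. The first correction has order $b_n^{-2}$ for $t\ne2$ and order $b_n^{-4}$ for $t=2$.

A Maxwell sample represents the speeds in a gas at equilibrium, and the exceptional power $t=2$ corresponds to kinetic energy. A gas reaches this state through collisions. The aim of this paper is to determine how many collisions it takes for the fastest molecule to obey the Maxwell limit law, and how many for it to obey each term of the expansion.

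We use Kac's model \cite{Kac} with isotropic Maxwell collisions. There are $n$ molecules with velocities $V_i(\tau)\in\R^3$. Each unordered pair collides at rate $1/(n-1)$, so the time $\tau$ is the mean number of collisions per molecule. A collision replaces $(v,w)$ by
\begin{equation}\label{coll}
v'=\frac{v+w}2+\Omega\,\frac{v-w}2,\qquad w'=\frac{v+w}2-\Omega\,\frac{v-w}2,
\end{equation}
where $\Omega$ is a fresh Haar distributed orthogonal matrix. Independent standard normal velocities are stationary, and their speeds form a Maxwell sample. Put
\[
M_n(\tau)=\max_{i\le n}|V_i(\tau)|,\qquad
\Delta_n(\tau)=\sup_u\big|\PP(M_n(\tau)\le u)-F^n(u)\big| .
\]
Taking powers and normalizing do not change this distance. Hence, if $\Delta_n=o(b_n^{-2k})$, the equilibrium expansions of the distribution function hold for the gas through order $b_n^{-2k}$, for every $t$.

Throughout, \emph{the initial velocities are independent copies of a fixed bounded isotropic vector $V$ with $\E|V|^2=3$}. Let $Y$ be its first coordinate and let $\mu_4=\E|V|^4$. The Maxwell value of $\mu_4$ is $15$. Write
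\begin{equation}\label{g}
L(s)=\E e^{sY},\qquad g(s)=\frac{s^2}2-\log L(s)=\frac{15-\mu_4}{120}\,s^4+O(s^6)\quad(s\to0).
\end{equation}
We call $V$ \emph{strictly sub-Gaussian} if
\begin{equation}\tag{S}
g(s)>0\quad\text{for all real }s\ne0 .
\end{equation}
Comparing power series shows that (S) holds if $\E|V|^{2k}\le(2k+1)!!$ for all $k$, that is, if no even moment exceeds its Maxwell value.

We find three regimes. Under (S) with $\mu_4<15$, the distance $\Delta_n$ falls from $1$ to $0$ at time $6\log\log n+O(1)$. We obtain the profile of this transition and the expansions of the powered maximum inside it. Under (S) with $\mu_4=15$, the constant $6$ becomes $3+2\sqrt2$ and a triple logarithm appears. If $\mu_4>15$, the maximum overshoots, although all speeds were initially bounded, and it needs a time of order $\log n$ to return.

The closest earlier work concerns a single molecule, that is, the Boltzmann equation. Bobylev \cite{B75} and Krook and Wu \cite{KW} found an exact solution whose Maxwell tail has formed, at time $\tau$, up to energies of order $e^{\tau/6}$. Krook and Wu conjectured that this solution is typical. Tjon \cite{Tjon} observed numerically that tails can instead overshoot, and Hauge and Praestgaard \cite{HP} related this effect to the fourth moment. Bobylev \cite{B88} studied tail formation and tail temperatures by transform methods. Thus the function $B$ below, the scale $e^{\tau/6}$ and the relevance of $\mu_4$ come from this literature, to which Lemmas \ref{front} and \ref{over} are close in spirit.

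To determine the law of the maximum one needs, in addition, sharp relative estimates for events of probability $1/n$, jointly for many molecules. The optimal total variation bound for the Boltzmann equation \cite{DR} reaches $1/n$ only at times of order $\log n$. The uniform propagation of chaos estimates of \cite{MM,CF} do not resolve such events. Mixing of the whole Kac walk from a concentrated start takes order $\log n$ collisions per molecule \cite{PS}, and Jain and Mizgerd \cite{JM} recently located its cutoff by means of a branching random walk. Propagation of chaos for maxima is known for certain interacting diffusions at a fixed time \cite{KLZ}. We know of no earlier determination of the relaxation time of the maximum in Kac's gas.

Section 2 contains the auxiliary lemmas and their proofs. Section 3 states the theorems, Section 4 evaluates the limiting formulas, and Section 5 proves the theorems.

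\section{Auxiliary results}

We write $\ell=\log n$. The letters $c,C$ denote positive constants, which may depend on the law of $V$ and on fixed orders of differentiation or expansion. Define
\[
B(z)=(1+z)e^{-z},\qquad
D(\rho)=\sup_{\lambda>0}\big(e^{-\rho\lambda}-e^{-\lambda}\big)=(1-\rho)\rho^{\rho/(1-\rho)} .
\]
The ratio $D(\rho)/(1-\rho)$ extends to a positive continuous function on $[0,1]$, and $D$ decreases strictly from $1$ to $0$. When $\mu_4<15$ we put $a=(1-\mu_4/15)^{1/2}$, so that $g(s)\sim a^2s^4/8$ as $s\to0$.

We first recall McKean's construction \cite{McK} of the solution of the Boltzmann equation. Grow a binary Yule tree of rate one for time $\tau$ and place independent copies of $V$ at its leaves. At each branch point combine the two inputs $v,w$ into the output $v'$ of (\ref{coll}). Let $V^*_\tau$ be the output at the root, let $Y_\tau$ be its first coordinate, and put
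\[
p_\tau(u)=\PP(|V^*_\tau|>u),\qquad R_\tau(u)=e^{-u^2/2}\,\E e^{uY_\tau}.
\]
Also let $(m_j(\tau))_j$ be the fragmentation of a unit mass in which each piece $m$ splits at rate one into $Um$ and $(1-U)m$, with $U$ uniform on $[0,1]$. Representations of the following kind are standard; see \cite{McK,DR}.

\begin{lemma}\label{rep}
The vector $V_\tau^*$ has the law of $\sum_j\sqrt{m_j(\tau)}\,V_j$, where the $V_j$ are independent copies of $V$, independent of the masses. Consequently
\[
R_\tau(u)=\E e^{-G_\tau(u)},\qquad G_\tau(u)=\sum_jg\big(u\sqrt{m_j(\tau)}\big).
\]
Moreover, for $\gamma>0$,
\begin{equation}\label{mom}
\E\sum_jm_j(\tau)^\gamma=\exp\Big(-\frac{\gamma-1}{\gamma+1}\,\tau\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $v,w$ be independent and isotropic. Then $v'$ is isotropic, and for a unit vector $e$,
\[
e\cdot v'=\tfrac12(e+\Omega^Te)\cdot v+\tfrac12(e-\Omega^Te)\cdot w .
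\]
The two coefficient vectors have squared lengths $(1\pm e\cdot\Omega e)/2$, and $e\cdot\Omega e$ is uniform on $[-1,1]$. So $v'$ has the law of $\sqrt U v+\sqrt{1-U}\,w$. Induction on the tree gives the representation. Formula (\ref{mom}) follows from $2\E U^\gamma-1=(1-\gamma)/(1+\gamma)$.
\end{proof}

\begin{lemma}\label{mart}
For $z\ge0$,
\begin{equation}\label{BKW}
\E\prod_jB(zm_j(\tau))=B(ze^{-\tau/6}).
\end{equation}
As $\tau\to\infty$, we have $e^{0.17\tau}\max_jm_j(\tau)\to0$ in probability. Also $W_\tau=e^{\tau/3}\sum_jm_j(\tau)^2$ converges a.s.\ and in $L^1$ to a variable $W>0$ with $\E e^{-z^2W/2}=B(z)$.
\end{lemma}

\begin{proof}
Identity (\ref{BKW}) is the Bobylev--Krook--Wu solution. By conditioning on the first split, its left side solves
\[
\partial_\tau f(z)=\int_0^1f(zx)f(z(1-x))\,dx-f(z),\qquad f|_{\tau=0}=B .
\]
So does its right side, because $\int_0^1B(zx)B(z(1-x))\,dx-B(z)=z^2e^{-z}/6=-zB'(z)/6$. Solutions with values in $[0,1]$ are unique, by Gronwall's inequality in the supremum norm.

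The claim about the largest mass follows from (\ref{mom}) with $\gamma=5/2$, since $\frac52\cdot0.17<\frac37$. By (\ref{mom}) with $\gamma=2$, $W_\tau$ is a nonnegative martingale of mean one. Let $W$ be its limit. Replace $z$ by $ze^{\tau/6}$ in (\ref{BKW}), and use $1/6<0.17$ and $-\log B(x)\sim x^2/2$ as $x\to0$. Bounded convergence gives $\E e^{-z^2W/2}=B(z)$. Letting $z\to\infty$ and $z\to0$ shows that $W>0$ a.s.\ and $\E W=1$. The latter gives convergence in $L^1$.
\end{proof}

If (S) holds and $g$ vanishes to order $2r$ at zero, then $r\ge2$. Since $V$ is bounded, $g(s)\sim s^2/2$ at infinity, and hence
\begin{equation}\label{gs}
c\min(s^{2r},s^2)\le g(s)\le C\min(s^{2r},s^2),\qquad s\in\R .
\end{equation}

\begin{lemma}\label{front}
Assume (S) and $\mu_4<15$. Let $u_n\to\infty$, $\tau_n\ge0$ and $\zeta_n=ae^{-\tau_n/6}u_n^2/2$. Then $1-R_{\tau_n}(u_n)\sim1-B(\zeta_n)$.
\end{lemma}

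\begin{proof}
Passing to subsequences, suppose that $\zeta_n\to\zeta\in[0,\infty]$. If $\zeta<\infty$, then $\tau_n\to\infty$ and $u_n^2\max_jm_j(\tau_n)\to0$ in probability. Hence $2G_{\tau_n}(u_n)/\zeta_n^2\to W$ in probability, which settles the case $0<\zeta<\infty$. For $\zeta=0$, use also the bound $0\le1-e^{-G_{\tau_n}(u_n)}\le C\zeta_n^2W_{\tau_n}$ and uniform integrability.

Finally, (\ref{gs}) with $r=2$ gives $e^{-g(s)}\le B(cs^2)$ for small $c$. By (\ref{BKW}), $R_\tau(u)\le B(cu^2e^{-\tau/6})$. This settles the case $\zeta=\infty$.
\end{proof}

The next lemma passes from the transform to the tail, to arbitrary order and uniformly in time. No density is assumed. The contour shift in the proof is the usual saddle point device; see \cite{BCG} for its use with i.i.d.\ strictly sub-Gaussian summands.

\begin{lemma}\label{tail}
Assume (S). For each $k\ge1$, and all $u>0$ and $\tau\ge0$,
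\begin{equation}\label{der}
|u^kR^{(k)}_\tau(u)|\le C(1-R_\tau(u)).
\end{equation}
For each integer $K\ge1$ there are smooth functions $H_\tau$ such that, for large $u$ and uniformly in $\tau\ge0$,
\begin{equation}\label{H}
\frac{p_\tau(u)}{\bar F(u)}=H_\tau(u)+O(u^{-K}),\qquad
|u^k(H_\tau-R_\tau)^{(k)}(u)|\le\frac{C}{u^2}(1-R_\tau(u)),\quad k=0,1,2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix finitely many masses $m_j$ with sum one. Put $G(u)=\sum_jg(u\sqrt{m_j})$, $R=e^{-G}$ and $S=\sum_j\sqrt{m_j}V_j$. All the estimates below are uniform in the masses.

\emph{Step 1: derivatives.} Since $Y$ is bounded, $\operatorname{Re}L(s)\ge L(\operatorname{Re}s)/2$ in some strip $|\operatorname{Im}s|\le c_0$. In this strip $g$ is analytic and $L'/L$ is bounded, so
\begin{equation}\label{strip}
|sg'(s)|\le C\min(|s|^{2r},|s|^2).
\end{equation}
On the real line, Cauchy's estimates and (\ref{gs}) give $|s^kg^{(k)}(s)|\le C(g(s)+g(s)^k)$. Thus $|u^kG^{(k)}|\le C(G+G^k)$, and the chain rule gives
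\begin{equation}\label{der2}
|u^kR^{(k)}|\le C(G+G^k)e^{-G}\le C(1-R).
\end{equation}
Averaging over the masses proves (\ref{der}).

\emph{Step 2: the density of a coordinate.} A coordinate of the isotropic vector $S$ is $|S|$ times an independent uniform variable on $[-1,1]$. On $(0,\infty)$ it therefore has the nonincreasing density $q(u)=\frac12\E[|S|^{-1};|S|>u]$, and
\begin{equation}\label{arch}
\PP(|S|>u)=2uq(u)+2\int_u^\infty q(w)\,dw .
\end{equation}
We claim that
\begin{equation}\label{loc}
\frac{q(u)}{\varphi(u)}=T_KR(u)+O(u^{-K}),\qquad T_KR=\sum_{k=0}^K\frac{(-1)^k}{2^kk!}R^{(2k)} .
\end{equation}
Put $\epsilon=u^{-K-1}$. Add to the coordinate an independent triangular variable on $[-\epsilon,\epsilon]$, and let $q_\epsilon$ be the resulting density. By monotonicity, $q_\epsilon(u+\epsilon)\le q(u)\le q_\epsilon(u-\epsilon)$. Now $T_KR$ and its derivative are bounded for $u\ge1$, and $\varphi(u\pm\epsilon)=\varphi(u)(1+O(u^{-K}))$. So it suffices to prove (\ref{loc}) for $q_\epsilon$ at the points $w=u\pm\epsilon$. Laplace inversion along the line $\operatorname{Re}s=w$ gives
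\begin{equation}\label{inv}
\frac{q_\epsilon(w)}{\varphi(w)}=\int_\R\varphi(\eta)R(w+i\eta)J(\epsilon(w+i\eta))\,d\eta,\qquad J(s)=\Big(\frac{\sinh(s/2)}{s/2}\Big)^2 .
\end{equation}
Here $|J(\epsilon(w+i\eta))|\le C/(1+\epsilon^2\eta^2)$, and
\begin{equation}\label{prod}
e^{-\eta^2/2}|R(w+i\eta)|=R(w)\prod_j\frac{|L(\sqrt{m_j}(w+i\eta))|}{L(\sqrt{m_j}\,w)}\le R(w).
\end{equation}
If $G(w)\ge(\log u)^2$, then the integral (\ref{inv}) is $O(\epsilon^{-1}e^{-G(w)})=O(u^{-K})$. By (\ref{der2}), so is $T_KR(w)$, and the claim holds.

Suppose instead that $G(w)<(\log u)^2$. By (\ref{gs}), the masses with $m_jw^2>1$ have sum at most $C(\log u)^2/u^2$. Thus every mass is at most $C(\log u)^2/u^2$, and those with $m_jw^2\le1$ have sum at least $1/2$. For $0\le s\le1$, the law of $Y$ tilted by $e^{sY}$ dominates a fixed multiple of a fixed uniform law. Hence
\[
|L(s+i\eta)|/L(s)\le\exp\{-c\min(\eta^2,1)\}.
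\]
It follows that (\ref{prod}) is at most $\exp\{-c(\log u)^2\}$ for $|\eta|\ge\log u$. This range contributes $O(u^{-K})$ to (\ref{inv}).

On the disc $|s-w|\le\sqrt u$, all the points $s\sqrt{m_j}$ lie in the strip of Step 1. By (\ref{strip}) and (\ref{gs}), $|G'(s)|\le CG(w)/u$ there, so $|R(s)|\le C$. Cauchy's estimates now give
\[
R(w+i\eta)=\sum_{k=0}^{2K+1}R^{(k)}(w)\frac{(i\eta)^k}{k!}+O\big(|\eta|^{2K+2}u^{-K-1}\big),\qquad|\eta|\le\log u .
\]
In this range the factor $J$ is $1+O(u^{-2K})$. Integration against $\varphi$ proves (\ref{loc}).

\emph{Step 3: the tail.} Insert (\ref{loc}) into (\ref{arch}), average over the masses, and use $K$ times the identity
\[
\int_u^\infty\varphi(w)f(w)\,dw=\frac{\varphi(u)f(u)}u+\int_u^\infty\varphi(w)\Big(\frac{f(w)}w\Big)'dw .
\]
In view of (\ref{der}), this gives polynomials $Q_k$, depending only on $K$, such that
\[
p_\tau(u)=2u\varphi(u)\Big\{R_\tau(u)+u^{-2}\sum_{k=0}^{3K}Q_k(u^{-2})\,u^kR_\tau^{(k)}(u)+O(u^{-K})\Big\}.
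\]
By (\ref{F}), the same formula with $R_\tau$ replaced by $1$ holds for $\bar F$. The first part of (\ref{H}) therefore holds with
\[
H_\tau(u)=R_\tau(u)+\sum_{k=1}^{3K}\frac{Q_k(u^{-2})}{u^2+Q_0(u^{-2})}\,u^kR_\tau^{(k)}(u),
\]
and the second part follows from (\ref{der}).
\end{proof}

We turn to the gas itself. The relevant speeds lie in
\[
I_n=\big\{u>0:\ -\tfrac14\log\ell\le(u^2-b_n^2)/2\le\ell^{1/4}\big\}.
\]
Uniformly on $I_n$, we have $n\bar F(u)\sim e^{-(u^2-b_n^2)/2}$ and $u^2-2\ell\to\infty$. At the two endpoints, $F^n$ is within $O(\ell^{-K})$ of $0$ and of $1$ respectively, for every $K$.

\begin{lemma}\label{gas}
Fix $K\ge1$.

(i) Under (S), uniformly in $\tau\ge0$ and $u\in I_n$,
\[
\PP(M_n(\tau)\le u)=\exp\{-np_\tau(u)\}+O(\ell^{-K}).
\]

(ii) With or without (S), $\sup_{\tau\ge3\ell}\Delta_n(\tau)=O(\ell^{-K})$.
\end{lemma}

\begin{proof}
Put $k_n=\lceil\sqrt\ell\,\rceil$. Below, $\mathcal I$ is a set of $k\le k_n$ molecules, and $E_{\mathcal I}$ is the event that $|V_i(\tau)|>u$ for all $i\in\mathcal I$. All $o(1)$ terms are uniform in $\mathcal I$, $u$ and $\tau$.

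\emph{Step 1: two elementary bounds.} Suppose that $np\le2\ell^{1/4}$ and
\begin{equation}\label{joint}
|\PP(E_{\mathcal I})-p^k|\le n^{-k-c}\quad\text{for all such }\mathcal I .
\end{equation}
Apply Bonferroni's inequalities of order $k_n$ both to these events and to independent events of probability $p$. This gives
\begin{equation}\label{bonf}
|\PP(M_n(\tau)\le u)-(1-p)^n|\le en^{-c}+2(np)^{k_n}/k_n!=O(\ell^{-K}).
\end{equation}
Here $(1-p)^n=e^{-np}+O(1/n)$.

Next, for a random vector $S\in\R^{3k}$ and $\varrho^2=2k\ell$, we have
\begin{equation}\label{net}
\max_{|\xi|=\varrho}\E e^{\xi\cdot S}\le2e^{\varrho^2/2}\quad\Longrightarrow\quad
\PP(|S|\ge\varrho)\le4(3\varrho)^{3k}e^{-\varrho^2/2}=n^{-k+o(1)} .
\end{equation}
Indeed, the unit sphere has a $1/\varrho$-net with at most $(3\varrho)^{3k}$ points. If $|S|\ge\varrho$, then $\varrho\,e\cdot S\ge\varrho^2-1/2$ for some $e$ in the net, and Markov's inequality applies.

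Let $\mathcal H$ be the collision history, consisting of the times, the pairs and the matrices $\Omega$. Then $V_i(\tau)=\sum_jA_{ij}V_j(0)$, where the $3\times3$ blocks $A_{ij}$ depend only on $\mathcal H$ and form an orthogonal matrix. With $A_j=(A_{ij})_{i\in\mathcal I}$, we have
\[
(V_i(\tau))_{i\in\mathcal I}=\sum_jA_jV_j(0),\qquad\sum_jA_jA_j^T=\mathrm{Id}.
\]
Under (S), (\ref{net}) therefore gives, for every history,
\begin{equation}\label{crude}
\PP(E_{\mathcal I}\mid\mathcal H)\le n^{-k+o(1)} .
\end{equation}
The same bound holds for the outputs of $k$ independent trees, given their shapes and matrices.

\emph{Step 2: times $\tau\le\ell/3$.} We use the interaction graph coupling of \cite{GM}. Trace the ancestors of $\mathcal I$ backwards from time $\tau$. When there are $N$ ancestors, a new one appears at rate $N(n-N)/(n-1)$, and two old ones collide at rate $N(N-1)/(2(n-1))$. These rates differ from those of $k$ independent Yule trees by at most $3N^2/(2n)$ in total. The size of that forest at time $s$ has second moment at most $2k^2e^{2s}$. So the two histories can be coupled to agree except with probability
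\begin{equation}\label{couple}
2k^2e^{2\tau}/n .
\end{equation}
When they agree, the conditional probabilities of exceedance are equal. Otherwise, under (S), both obey (\ref{crude}). Thus
\[
|\PP(E_{\mathcal I})-p_\tau(u)^k|\le n^{-k-1/3+o(1)} .
\]
Lemma \ref{tail} gives $np_\tau(u)\le2\ell^{1/4}$. Hence (\ref{bonf}) proves (i) for these times.

\emph{Step 3: the blocks become small.} Call molecule $i$ \emph{mixed} if $\max_j\|A_{ij}\|\le n^{-1/100}$. We show that
\begin{equation}\label{mixed}
\PP(i\text{ is not mixed})\le Cn^{3/50}\big(e^{-2\tau/5}+n^{-2}\big).
\end{equation}
Transposing the matrix of a collision replaces $\Omega$ by $\Omega^T$. So the matrix $(A_{ij})$ has the same law as its transpose. For a unit vector $e$, the family $(A_{ij}^Te)_j$ is therefore distributed as the gas started with molecule $i$ at velocity $e$ and all others at rest. In that gas let $x_j$ be the squared speeds, so that $\sum_jx_j=1$, and put $\Sigma=\sum_jx_j^3$.

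In a collision, $|v'|^2$ is uniform on an interval symmetric about the midpoint of $[0,|v|^2+|w|^2]$ and contained in it. Hence $\E(|v'|^6+|w'|^6)\le\frac12(|v|^2+|w|^2)^3$. Since $\sum_jx_j^2\le\sqrt\Sigma$, the drift of $\Sigma$ is at most
\[
-\frac\Sigma2+\frac3{2(n-1)}\sum_{j\ne j'}x_j^2x_{j'}
\le-\frac\Sigma2+\frac{3\sqrt\Sigma}{2(n-1)}\le-\frac25\Sigma+\frac C{n^2}.
\]
Thus $\E\Sigma\le e^{-2\tau/5}+Cn^{-2}$. Summing over a basis of vectors $e$ and using Markov's inequality gives (\ref{mixed}).

\emph{Step 4: Lindeberg replacement.} Condition on a history in which all members of $\mathcal I$ are mixed. Then $\|A_j\|\le\delta_n:=\sqrt k\,n^{-1/100}$ and $\sum_j\|A_j\|^2\le3k$. Let $h=n^{-1/400}$ and $u'\in\{u-h,u\}$. Put
\[
f(v)=\prod_{i\in\mathcal I}\chi\big((|v_i|-u')/h\big),
\]
where $\chi$ is smooth and monotone, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The third derivative of $f$ has norm at most $Ck^3h^{-3}$, and it vanishes unless $|v|^2\ge2k\ell$.

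Replace the $V_j(0)$ one at a time by standard normal vectors, which have the same mean and covariance. Consider any hybrid sum $S$ arising in this way, with one summand $A_jZ$ multiplied by a number in $[0,1]$. Even without (S), we have $\log L(s)\le s^2/2+Cs^4$ for all real $s$. Hence
\[
\E e^{\xi\cdot S}\le\exp\big(|\xi|^2/2+C\delta_n^2|\xi|^4\big),
\]
and (\ref{net}) applies to $S$. Splitting according to whether $|Z|\le\ell$, we get
\[
\E\big[|Z|^3;\,|S|^2\ge2k\ell\big]\le\ell^3n^{-k+o(1)}+Ce^{-\ell^2/3}=n^{-k+o(1)} .
\]
By Taylor's formula with integral remainder, the replacements change $\E f$ in total by at most
\[
Ck^3h^{-3}\sum_j\|A_j\|^3\,n^{-k+o(1)}\le n^{-k-1/400+o(1)} .
\]
Since $\bar F(u\pm h)^k=\bar F(u)^k(1+O(kuh))$, it follows that
\begin{equation}\label{lind}
|\PP(E_{\mathcal I}\mid\mathcal H)-\bar F(u)^k|\le n^{-k-1/400+o(1)} .
\end{equation}

\emph{Step 5: later times.} Assume (S) and $\tau\ge\ell/3$. The probability in (\ref{mixed}) is $O(n^{-11/150})$. So (\ref{crude}) and (\ref{lind}) give (\ref{joint}) with $p=\bar F(u)$. Also $1-R_\tau(u)\le\E G_\tau(u)\le Cu^4e^{-\tau/3}$. Lemma \ref{tail}, used with a sufficiently high order, then gives $np_\tau(u)=n\bar F(u)+O(\ell^{-K})$. This completes (i).

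If $\tau\ge3\ell$, then (\ref{mixed}) shows that all molecules are mixed, except with probability $O(n^{-7/50})$. Apply (\ref{bonf}) conditionally on $\mathcal H$, using (\ref{lind}). This proves the bound in (ii) for $u\in I_n$, and monotonicity extends it to all $u$.
\end{proof}

Under (S), the whole distance is therefore governed by one number.

\begin{proposition}\label{master}
Assume (S). Let $\tau_n\ge0$ and $\rho_n=R_{\tau_n}(b_n)$. For every $K$,
\[
\Delta_n(\tau_n)=(1+o(1))D(\rho_n)+O(\ell^{-K}).
\]
\end{proposition}

\begin{proof}
Write $\lambda=n\bar F(u)$ and $H=H_{\tau_n}(u)$, using Lemma \ref{tail} with a sufficiently high order. By Lemma \ref{gas}, for $u\in I_n$,
\[
\PP(M_n(\tau_n)\le u)-F^n(u)=\int_H^1\lambda e^{-\lambda s}\,ds+O(\ell^{-K}).
\]
By (\ref{der}), the derivative of $\log(1-R_\tau(u))$ is $O(1/u)$. Together with (\ref{H}), this gives $1-H\sim1-\rho_n$ uniformly on $I_n$. The range of $\lambda$ on $I_n$ eventually contains any compact subset of $(0,\infty)$.

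Pass to a subsequence along which $\rho_n\to\rho$. If $\rho=0$, taking $\lambda$ large and fixed shows that $\Delta_n(\tau_n)\to1=D(0)$. Let $\rho>0$. The integral divided by $1-\rho_n$ then differs by a uniform $o(1)$ from the mean of $\lambda e^{-\lambda s}$ over $s\in[\rho_n,1]$. The supremum of that mean is $D(\rho_n)/(1-\rho_n)$, and it is attained in a fixed compact range of $\lambda$. Outside $I_n$, monotonicity shows that the two distribution functions differ by $O(\ell^{-K})$.
\end{proof}

The last lemma shows that a large enough excess at one energy spreads to all high energies.

\begin{lemma}\label{over}
Put $P_\tau(y)=\PP(Y_\tau>\sqrt{2y})$. Suppose that
\begin{equation}\label{crit}
P_{\tau_0}(y_1)>600\,y_1e^{1-y_1}\quad\text{for some }\tau_0\ge0\text{ and }y_1\ge2 .
\end{equation}
Then there is $\delta>0$ such that $p_{\tau_0+1}(u)\ge e^{-(1-4\delta)u^2/2}$ for all large $u$. Condition (\ref{crit}) holds whenever $\mu_4>15$.
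\end{lemma}

\begin{proof}
Let $Y_s'$ be an independent copy of $Y_s$. Conditioning on the first split gives
\begin{equation}\label{duh}
P_\tau(y)=e^{-\tau}P_0(y)+\int_0^\tau e^{s-\tau}\,\PP\big(\sqrt UY_s+\sqrt{1-U}\,Y_s'>\sqrt{2y}\big)\,ds .
\end{equation}
In particular, $e^\tau P_\tau(y)$ is nondecreasing in $\tau$. For $y',y''\ge2$ and $U_0=y'/(y'+y'')$,
\[
\sqrt{Uy'}+\sqrt{(1-U)y''}\ge\sqrt{y'+y''}\,\big(1-|U-U_0|\big).
\]
Restrict to $|U-U_0|\le1/(2(y'+y''))$. For $y=y'+y''-1$, the probability inside (\ref{duh}) is then seen to be at least $P_s(y')P_s(y'')/(2(y'+y''))$.

For $N\ge1$ put
\[
y_N=1+N(y_1-1),\qquad s_N=\tau_0+1-\frac1N,\qquad\pi_N=\inf_{s_N\le s\le\tau_0+1}P_s(y_N).
\]
For $N\ge2$ let $N'=\lfloor N/2\rfloor$ and $N''=\lceil N/2\rceil$. Then $y_N=y_{N'}+y_{N''}-1$. Integrate in (\ref{duh}) only over $[s_{N''},s_N]$, which has length at least $1/(2N)$. This gives
\[
\pi_N\ge\frac{\pi_{N'}\pi_{N''}}{4eN^2y_1}.
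\]
Since $N'N''\ge2N^2/9$, the numbers $\tilde\pi_N=\pi_N/(81ey_1N^2)$ satisfy $\tilde\pi_N\ge\tilde\pi_{N'}\tilde\pi_{N''}$. Thus $P_{\tau_0+1}(y_N)\ge\tilde\pi_1^N$. By (\ref{crit}) and $81e^2<600$,
\[
\tilde\pi_1\ge\frac{P_{\tau_0}(y_1)}{81e^2y_1}>e^{-(y_1-1)} .
\]
The first assertion follows, since $p_\tau(\sqrt{2y})\ge P_\tau(y)$ and both are monotone in $y$.

If (\ref{crit}) fails, then $\PP(Y_\tau>u)\le C(1+u^2)e^{-u^2/2}$ for all $\tau,u\ge0$. Integration gives $R_\tau(u)\le C(1+u)^3$. Suppose also that $\mu_4>15$, and take $u^2=e^{0.17\tau}$. By (\ref{g}) and Lemma \ref{mart}, with probability tending to one,
\[
-G_\tau(u)\ge cu^4\sum_jm_j(\tau)^2=ce^{\tau/150}W_\tau .
\]
As $W>0$, we obtain $R_\tau(u)\ge\frac12\exp(ce^{\tau/150})$ for large $\tau$. This is a contradiction.
\end{proof}

\section{Main results}

Recall that the initial velocities are i.i.d., bounded and isotropic, with $\E|V|^2=3$. Below, $\tau_n\ge0$ is an arbitrary sequence of times.

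\begin{theorem}\label{T1}
Assume (S) and $\mu_4<15$, and put
\[
z_n=(1-\mu_4/15)^{1/2}\,e^{-\tau_n/6}\log n .
\]
(i) For every $K$,
\[
\Delta_n(\tau_n)=(1+o(1))\,D\big((1+z_n)e^{-z_n}\big)+O\big((\log n)^{-K}\big).
\]
(ii) For every fixed $k\ge0$,
\[
\Delta_n(\tau_n)=o(b_n^{-2k})\quad\Longleftrightarrow\quad\tau_n-(6+3k)\log\log n\to+\infty .
\]
Moreover, $\Delta_n(\tau_n)\to1$ if and only if $\tau_n-6\log\log n\to-\infty$.
\end{theorem}

\begin{remark}
The initial law affects the profile only through a shift of time. Under the same assumptions, Lemmas \ref{front} and \ref{tail} show that
\[
p_\tau(u)/\bar F(u)-B(ae^{-\tau/6}u^2/2)\to0\quad\text{as }u\to\infty,\ \text{uniformly in }\tau\ge0 .
\]
This is a version of the Krook--Wu conjecture for the tails of such initial laws.
\end{remark}

Next we expand the distribution of the powered maximum during the transition.

\begin{theorem}\label{T2}
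Assume (S) and $\mu_4<15$, and let $z_n\to z\in[0,\infty)$. There are numbers $\alpha_n$ and $\hat b_n$ with
\[
\alpha_n=1+O(b_n^{-2}),\qquad\hat b_n^2=b_n^2-2\{z-\log(1+z)\}+o(1),
\]
for which the following holds. For each fixed $t>0$, with $c_n=t\alpha_n\hat b_n^{t-2}$ and $d_n=\hat b_n^t$,
\begin{equation}\label{exp}
\PP\big(M_n(\tau_n)^t\le c_nx+d_n\big)=\Lambda(x)+\varepsilon_nx^2\Lambda'(x)+o(\varepsilon_n)
\end{equation}
uniformly in $x\in\R$, where
\[
\varepsilon_n=\frac{2-t}2\,b_n^{-2}\quad\text{for }t\ne2,\qquad
\varepsilon_n=\Big(1+\frac{2z^2}{(1+z)^2}\Big)b_n^{-4}\quad\text{for }t=2 .
\]
No normalization improves these orders. More precisely,
\begin{equation}\label{best}
\inf_{c>0,\,d\in\R}\ \sup_x\big|\PP(M_n(\tau_n)^t\le cx+d)-\Lambda(x)\big|\sim\kappa|\varepsilon_n|,
\end{equation}
where $\kappa=\min_{p,q\in\R}\sup_x|x^2+px+q|\Lambda'(x)>0$.
\end{theorem}

\begin{remark}
For $z=0$ the coefficients of $x^2$ are those of \cite[Theorem 3.1]{H}; the linear and constant terms there are absorbed by our normalization. For $z>0$ the largest kinetic energy falls short of its equilibrium location by $z-\log(1+z)$. After renormalization, the leading error for $t\ne2$ is the same as at equilibrium. For $t=2$ it is multiplied by a factor between $1$ and $3$, and this factor determines $z$.
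\end{remark}

The remaining two theorems treat the other values of the fourth moment.

\begin{theorem}\label{T3}
Assume (S) and $\mu_4=15$, and put
\[
\tau_n^*=(3+2\sqrt2)\log\log n-\tfrac32(1+\sqrt2)\log\log\log n .
\]
Then $\Delta_n(\tau_n)\to0$ if and only if $\tau_n-\tau_n^*\to+\infty$, and $\Delta_n(\tau_n)\to1$ if and only if $\tau_n-\tau_n^*\to-\infty$.
\end{theorem}

\begin{theorem}\label{T4}
Assume $\mu_4>15$. There are constants $\delta,T>0$ such that
\[
\PP\big(M_n(\tau)^2>2(1+\delta)\log n\ \text{ for all }\tau\in[T,\delta\log n]\big)\to1 .
\]
Hence $\Delta_n(\tau)\to1$ uniformly on $[T,\delta\log n]$. On the other hand, for every $K$, $\Delta_n(\tau)=O((\log n)^{-K})$ uniformly in $\tau\ge3\log n$.
\end{theorem}

\begin{remark}
One family exhibits all three regimes. Let each molecule start with speed $\sqrt{3/\theta}$ with probability $\theta\in(0,1]$, and at rest otherwise. Then $\mu_4=9/\theta$. For $\theta\ge3/5$ we have $\E|V|^{2k}\le3\cdot5^{k-1}\le(2k+1)!!$, so (S) holds. Theorem \ref{T1} applies for $\theta>3/5$, Theorem \ref{T3} for $\theta=3/5$, and Theorem \ref{T4} for $\theta<3/5$. Theorem \ref{T3} also shows that, under (S), matching Maxwell moments beyond the fourth changes the threshold by only $O(1)$.
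\end{remark}

\begin{remark}
Condition (S) cannot simply be dropped from Theorem \ref{T1}. Let $|V|=2\sqrt{2y}$ with probability $e^{-y/2}$, and otherwise let $|V|$ be the constant that makes $\E|V|^2=3$. For large $y$, $\mu_4$ is close to $9$. Yet $P_0(y)\ge e^{-y/2}/4$, so (\ref{crit}) holds. The proof of Theorem \ref{T4} uses only (\ref{crit}), and therefore applies to this law. We do not classify the laws with $\mu_4\le15$ that violate (S).
\end{remark}

\section{Numerical analysis}

Table \ref{tab} evaluates the limiting formulas of Theorems \ref{T1} and \ref{T2}. The last column gives the time $\tau=6\log(a\ell/z)$ for $n=10^{23}$ molecules with equal initial speeds, for which $a=\sqrt{2/5}$. The entries are values of the limits and are not simulations. The theorems do not bound the error at a given $n$.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\hline
$z$ & $z-\log(1+z)$ & $D(B(z))$ & $1+2z^2/(1+z)^2$ & $\tau$\\
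\hline
4 & 2.391 & 0.714 & 2.280 & 12.75\\
2 & 0.901 & 0.321 & 1.889 & 16.91\\
1 & 0.307 & 0.112 & 1.500 & 21.07\\
0.5 & 0.095 & 0.035 & 1.222 & 25.23\\
0.25 & 0.027 & 0.010 & 1.080 & 29.39\\
\hline
\end{tabular}
\caption{Energy deficit, distance from the Maxwell maximum, error factor for $t=2$, and collisions per molecule.}\label{tab}
\end{table}

Each halving of $z$ takes $6\log2\approx4.16$ collisions per molecule. Replacing $n$ by $n^2$ delays the whole transition by the same amount.

\section{Proofs of main results}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
Since $b_n^2/2\sim\ell$, Lemma \ref{front} gives $1-R_{\tau_n}(b_n)\sim1-B(z_n)$. As $D(\rho)/(1-\rho)$ is positive and continuous on $[0,1]$, it follows that $D(R_{\tau_n}(b_n))\sim D(B(z_n))$. Proposition \ref{master} now gives (i).

For (ii), take $K>k$ and note that $D(B(z))$ lies between two constant multiples of $\min(z^2,1)$. So $\Delta_n(\tau_n)=o(\ell^{-k})$ if and only if $\ell^kz_n^2=a^2\ell^{k+2}e^{-\tau_n/3}\to0$. Finally, $D(B(z_n))\to1$ if and only if $z_n\to\infty$.
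\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
Take $H_\tau$ from Lemma \ref{tail} with $K=8$. By Lemma \ref{front}, the functions $s\mapsto R_{\tau_n}(b_n\sqrt s)$ converge pointwise on $[1/2,2]$ to $B(zs)$. By (\ref{der}), their first three derivatives are uniformly bounded, so the convergence holds in $C^2$. By (\ref{H}), the same is true of $s\mapsto H_{\tau_n}(b_n\sqrt s)$.

For $\sqrt{2y}\in I_n$ define
\[
\Psi_n(y)=-\log\big\{n\bar F(\sqrt{2y})\,H_{\tau_n}(\sqrt{2y})\big\}.
\]
Lemmas \ref{tail} and \ref{gas} give
\begin{equation}\label{psi}
\PP\big(M_n(\tau_n)\le\sqrt{2y}\big)=\Lambda(\Psi_n(y))+O(\ell^{-3}).
\end{equation}
We have $(\log B)''(z)=-(1+z)^{-2}$ and
\[
\bar F(\sqrt{2y})=\frac2{\sqrt\pi}\sqrt y\,e^{-y}\int_0^\infty\sqrt{1+w/y}\;e^{-w}\,dw .
\]
Hence, uniformly in the range considered,
\[
\Psi_n(y)=y-\frac{b_n^2}2-\log B(z)+o(1),\qquad\Psi_n'(y)=1+O(y^{-1}),\qquad
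y^2\Psi_n''(y)\to\frac12+\frac{z^2}{(1+z)^2}.
\]
Let $\hat b_n^2/2$ be the zero of $\Psi_n$, and let $\alpha_n=1/\Psi_n'(\hat b_n^2/2)$. These numbers have the stated asymptotics.

Put $y(x)=\frac12(c_nx+d_n)^{2/t}$. The condition $\sqrt{2y(x)}\in I_n$ defines an interval of values of $x$, with endpoints $-\frac14\log\ell+O(1)$ and $\ell^{1/4}+O(1)$. On this interval,
\[
y(x)=\frac{\hat b_n^2}2+\alpha_nx+\frac{2-t}{2b_n^2}\,x^2(1+o(1)),
\]
and the last term is absent when $t=2$. Taylor's formula gives, in both cases,
\[
\Psi_n(y(x))=x+\varepsilon_nx^2(1+o(1)).
\]
On this interval $\varepsilon_nx^2\to0$ uniformly. Also $x^2\Lambda'(x)$ and $x^4\sup_{|s-x|\le1}|\Lambda''(s)|$ are bounded. So (\ref{psi}) yields (\ref{exp}) there. Outside the interval, monotonicity shows that the two distribution functions differ by $O(\ell^{-3})$, while $x^2\Lambda'(x)=o(1)$. This proves (\ref{exp}).

A change of normalization amounts to comparing the left side of (\ref{exp}) with $\Lambda(x+px+q)$, where $p>-1$. The choice $p=q=0$ has error $O(|\varepsilon_n|)$. For any choice with an error of this order, evaluation at $x=0$ and $x=1$ shows that $p,q=O(|\varepsilon_n|)$. For such $p$ and $q$,
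\[
\Lambda(x+px+q)=\Lambda(x)+(px+q)\Lambda'(x)+o(\varepsilon_n)
\]
uniformly in $x$. Minimizing over $p$ and $q$ gives (\ref{best}). The constant $\kappa$ is positive because $\Lambda'$, $x\Lambda'$ and $x^2\Lambda'$ are linearly independent.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
We use two published results. Consider a supercritical non-lattice branching random walk that survives a.s., with positions $X_j(N)$ in generation $N$. Put $Z=\sum_je^{-X_j(1)}$ and $\tilde Z=\sum_jX_j(1)_+e^{-X_j(1)}$. Assume that
\[
\E Z=1,\qquad\E\sum_jX_j(1)e^{-X_j(1)}=0,
\]
and that $\sum_jX_j(1)^2e^{-X_j(1)}$, $Z(\log_+Z)^2$ and $\tilde Z\log_+\tilde Z$ are integrable. Then $\min_jX_j(N)-\frac32\log N$ converges in law (A\"{\i}d\'ekon \cite[Theorem 1.1]{A}). Also, for $\beta>1$, the sequence $N^{3\beta/2}\sum_je^{-\beta X_j(N)}$ is tight (Madaule \cite[Proposition 2.1]{Mad}). Together these results show that the logarithm of the latter sequence is tight.

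Take $\nu=1+\sqrt2$ and $X_j(N)=-\nu\log m_j(N)-N/\nu$. We have
\[
\frac{\nu-1}{\nu+1}=\frac1\nu,\qquad\frac2{(\nu+1)^2}=\frac1{\nu^2},
\]
so the two required identities follow from (\ref{mom}) and its derivative in $\gamma$. The integrability conditions hold because $X_j(1)\ge-1/\nu$ and the number of masses at time $1$ is geometric. The walk is clearly non-lattice.

Since $\mu_4=15$, the exponent in (\ref{gs}) satisfies $r\ge3>\nu$, and we may take $\beta=r/\nu$. Write
\[
\sum_jm_j(\tau)^r=\omega(\tau)^r\,\Xi_\tau,\qquad\omega(\tau)=e^{-\tau/\nu^2}(1+\tau)^{-3/(2\nu)} .
\]
Then $\log\Xi_\tau$ is tight along the integers. Since $\sum_jm_j(\tau)^r$ is nonincreasing, it is tight over all $\tau\ge0$.

Put $\Theta_n=\sum_j(b_n^2m_j(\tau_n))^r=(b_n^2\omega(\tau_n))^r\,\Xi_{\tau_n}$. Separating the terms that are larger than one from the others, we obtain from (\ref{gs})
\[
c\min(\Theta_n,\Theta_n^{1/r})\le G_{\tau_n}(b_n)\le C\Theta_n .
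\]
Therefore $\rho_n=\E e^{-G_{\tau_n}(b_n)}$ tends to $1$ if and only if $\ell\omega(\tau_n)\to0$. It tends to $0$ if and only if $\ell\omega(\tau_n)\to\infty$. Now $\ell\omega(\tau_n^*)$ has a finite positive limit, and $(\log\omega)'$ lies between two negative constants. So these two conditions are equivalent to $\tau_n-\tau_n^*\to+\infty$ and $\tau_n-\tau_n^*\to-\infty$, respectively. Proposition \ref{master} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T4}}]
The last assertion is Lemma \ref{gas}(ii). For the first, take $T=\tau_0+1$ and $\delta$ from Lemma \ref{over}. Put $u^2=2(1+\delta)\ell$ and $p=p_T(u)$, so that $np\ge n^{3\delta}$ for large $n$.

Let $\mathcal A_i$ be the set of ancestors of molecule $i$, traced back from time $T$, and let
\[
E_i=\{|V_i(T)|>u,\ |\mathcal A_i|\le\ell^2\}.
\]
The size of the Yule tree at time $T$ is geometric. So (\ref{couple}) with $k=1$ gives $\PP(E_1)=p+O(1/n)$.

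Condition on the backward exploration of molecule $1$ and on the initial velocities in $\mathcal A_1$. This determines $E_1$, and it reveals no collision involving a molecule outside $\mathcal A_1$. The unexplored parts of the collision clocks remain Poisson, and the other initial velocities remain independent copies of $V$.

If $2\notin\mathcal A_1$, explore backwards from molecule $2$ until the exploration meets $\mathcal A_1$ or two of its own ancestors collide. When it has $N$ ancestors, it acquires a new one outside $\mathcal A_1$ at rate $N(n-N-|\mathcal A_1|)/(n-1)$. It stops at rate at most $N(N+|\mathcal A_1|)/(n-1)$. As in (\ref{couple}), it can thus be coupled with an independent Yule tree, except with probability $C|\mathcal A_1|/n$. By symmetry, $\PP(E_1,\,2\in\mathcal A_1)\le\PP(E_1)\ell^2/(n-1)$. Hence
\[
\PP(E_1\cap E_2)\le\PP(E_1)\big(p+C\ell^2/n\big).
\]
The number of events $E_i$ that occur therefore has mean $np+O(1)$ and variance $O(\ell^2np)$. By Chebyshev's inequality, it is at least $n^{2\delta}$ with probability tending to one.

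The collisions after time $T$ are independent of these events. A given molecule has no collision during $[T,T+\delta\ell]$ with probability $n^{-\delta}$. Two given molecules both have none with probability $n^{-2\delta}e^{\delta\ell/(n-1)}$. By Chebyshev's inequality again, with probability tending to one, some molecule of speed greater than $u$ keeps its velocity throughout this interval. This proves the first assertion. Since $F^n(u)\to1$, it also shows that $\Delta_n(\tau)\to1$ uniformly on $[T,\delta\ell]$.
\end{proof}

\end{document}
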